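# The Cost of Connecting Efficient Solutions by Totally Unimodular Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether two solutions of a multiple objective combinatorial optimization problem are adjacent depends on the integer programming model that defines adjacency. We ask how large a model must be if it is chosen before the objectives are known and the efficient set is to be connected for all of them. We study this question for totally unimodular 0/1 models whose vertices correspond one-to-one to the feasible solutions. Polynomial size suffices for unconstrained binary problems, for cardinality constrained and multiple choice knapsack problems with equal weights, and for shortest paths in planar acyclic digraphs. For shortest paths in simple acyclic digraphs with $n$ nodes, the smallest size is $n^{\Theta(\log n)}$ in the worst case. For the $n\times n$ assignment problem it is $2^{\Theta(n)}$. The upper bounds hold for any number of objectives, and the lower bounds already for two.

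**Keywords:** Multiple objective combinatorial optimization; connectedness; adjacency; extended formulation; total unimodularity

## 1 Introduction and problem formulation

A neighborhood search that passes only through efficient solutions can reach all of them only if they form a connected graph. Gorski, Klamroth and Ruzika (2011) showed that this fails for most classical multiple objective combinatorial optimization (MOCO) problems. They define adjacency relative to an *appropriate formulation*, an integer program whose relaxation has exactly one vertex for each feasible solution, and they note that the answer may depend on the formulation. Their counterexamples concern the standard ones. It is therefore natural to ask whether non-connectedness belongs to the problem or to its model.

Let $X\subseteq\{0,1\}^\nu$ be nonempty and let $P=\operatorname{conv}X$. Every matrix $C\in\mathbb Z^{p\times\nu}$ defines a MOCO problem
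$$\min\{Cx: x\in X\}.$$
A solution $x$ *dominates* $x'$ if $Cx\le Cx'$ componentwise and $Cx\ne Cx'$. The solutions that are not dominated form the *efficient set* $X_E$.

**Definition 1.1** *A formulation of $X$ is a pair $(Q,\pi)$, where $Q\subseteq\mathbb R^d$, $d\ge1$, is a polytope with vertices in $\{0,1\}^d$, and $\pi$ is an affine map that sends these vertices bijectively onto $X$. Two solutions are $Q$-adjacent if their vertices span an edge of $Q$. The adjacency graph $\mathcal G(Q,C)$ is the graph that this relation induces on $X_E$.*

This is the pivot-based adjacency of Gorski et al. (2011), with auxiliary variables allowed. The map $\pi$ has to be affine if every linear objective is to remain linear.

**Definition 1.2** *A formulation is connecting if $\mathcal G(Q,C)$ is connected for every $p$ and every $C\in\mathbb Z^{p\times\nu}$.*

Connecting formulations always exist: adding all products $x_ix_j$ as variables makes any two vertices adjacent (Padberg, 1989). The issue is their size.

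It is essential that the formulation is fixed before $C$. If $C$ is known, choose a variable on which two efficient solutions differ, and apply the disjunctive construction of Balas (1998) to the two faces on which it is 0 and 1. The result is the join of these faces, so every vertex of one is adjacent to every vertex of the other. This connects $X_E$ and increases the number of inequalities only by a constant factor.

**Definition 1.3** *A formulation is totally unimodular (TU) of size $m$ if $Q=\{y:By\le f\}$, where $B$ is a totally unimodular matrix with $m$ rows, $f$ is integral, and the bounds $0\le y\le1$ are among the inequalities. An arbitrary formulation has a TU cover of size $M$ if its vertex set is a union of sets that have TU formulations of total size at most $M$.*

The standard models of the problems in Section 3 are TU, as are all network flow models with binary variables. Formulations with a small TU cover also include disjunctions of small TU formulations and their vertex-bijective projections.

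### Literature review

The efficient bases of a multiple objective linear program are connected (Isermann, 1977). For combinatorial problems, Ehrgott and Klamroth (1997) gave counterexamples for shortest paths and spanning trees. Gorski et al. (2011) added knapsack, unconstrained binary and assignment problems. Later positive results restrict the objectives (Gorski, Klamroth and Sudhoff, 2021), concern only supported solutions (Bachtler, Fritz and Ruzika, 2026), or are experimental (Liefooghe, Paquete and Figueira, 2013). To our knowledge, the formulation has not been treated as the object to be chosen.

Fiorini and Pashkovich (2015) proved that uncapacitated flow formulations of the assignment polytope have exponential size. Such a bound cannot hold for all TU formulations, since the standard one is compact. In our lower bounds it is connectedness that forces the size. For the assignment problem we use two theorems of Kane, Lovett and Rao (2019), which are stated in Section 3.3.

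### Contribution of this work

Let $\sigma(X)$ be the smallest size of a connecting TU formulation of $X$.

**Theorem 1.1**

(a) *We have $\sigma=\Theta(n)$ for the unconstrained problem with $n$ variables. With $n$ items of equal weight, $\sigma=O(n^4)$ for the cardinality constrained knapsack problem and $\sigma=O(n^3)$ for the multiple choice knapsack problem. For the $s$-$t$ paths of a planar acyclic digraph with $n$ arcs, $\sigma=O(n^3)$.*

(b) *For the $s$-$t$ paths of a simple acyclic digraph with $n$ nodes, $\sigma\le n^{O(\log n)}$. For the paths from the first to the last node of the complete acyclic digraph, $\sigma=n^{\Theta(\log n)}$.*

(c) *For the $n\times n$ assignment problem, $\sigma=2^{\Theta(n)}$.*

*In the formulations giving the upper bounds, every adjacency graph has diameter at most two. The lower bounds in (b) and (c) need only two objectives with nonnegative coefficients, and they also hold for the size of TU covers.*

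Thus the known counterexamples for these knapsack problems disappear in a compact model. For shortest paths and assignments, no TU model of polynomial size avoids non-connectedness.

Section 2 develops the general tools. Its main result, Theorem 2.2, shows that a small TU formulation must leave some cubical face of $P$ unchanged if $P$ has a suitable product face. Section 3 proves Theorem 1.1 problem by problem, and Section 4 lists what remains open.

## 2 Edges created and faces preserved by a formulation

We use the following fact throughout. Let $(Q,\pi)$ be a formulation of $X$ or of a subset of $X$.

**(F)** If $W$ is a face of $P$, then $Q\cap\pi^{-1}(W)$ is a face of $Q$. Its vertices are mapped injectively to vertices of $W$.

### 2.1 Connecting formulations from labelings

**Lemma 2.1** *If $|X_E|\ge2$, then $X_E$ contains two adjacent vertices of $P$.*

Proof: For $\lambda\in\mathbb R^p_{>0}$, the minimizers of $\lambda^TCx$ over $X$ are efficient and are the vertices of a face of $P$. If such a face contains an edge, we are done. Otherwise the minimizer is unique for each $\lambda$. It is then locally constant in $\lambda$, hence equal to a fixed $x^*$. Letting $\lambda$ tend to the unit vectors gives $Cx^*\le Cx$ for all $x\in X$. By uniqueness, $x^*$ dominates every other solution, a contradiction. □

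A *path formulation* of $X$ is an acyclic digraph with nodes $s\neq t$ in which each arc $e$ carries a vector $x^e\in\{0,1\}^\nu$, such that summation along the arcs maps the $s$-$t$ paths bijectively onto $X$. We always delete nodes and arcs that lie on no $s$-$t$ path. If $a$ arcs remain, the unit flow polytope is a TU formulation of size at most $4a+2$.

The common nodes of two $s$-$t$ paths divide both into segments. The paths are adjacent in the flow polytope if and only if they differ in exactly one segment. Indeed, in this case their union contains no third path. If they differ in several segments, exchanging one yields two other paths with the same sum.

**Definition 2.1** *A labeling of $X$ is a homomorphism $\gamma$ from $\mathbb Z^\nu$ to a finite abelian group $\Gamma$. It is separating if $\gamma(x)\ne\gamma(x')$ whenever $x$ and $x'$ are adjacent vertices of $P$.*

**Theorem 2.1** *Suppose that $X$ has a path formulation with $a$ arcs and a separating labeling with values in $\Gamma$. Then $X$ has a TU formulation of size $O(|\Gamma|^2a)$ in which every adjacency graph has diameter at most two.*

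Proof: Replace each node $v$ by the nodes $(v,g,h)$ with $g,h\in\Gamma$. Replace each arc $e=(v,v')$ by the arcs from $(v,g,h)$ to $(v',g+\gamma(x^e),h)$, all carrying $x^e$. Add a new source with arcs to all nodes $(s,0,h)$, and a new sink with arcs from all nodes $(t,h,h)$. These new arcs carry the zero vector.

The path representing $x$ lifts to exactly one source-sink path, namely the one with $h=\gamma(x)$. We therefore obtain a path formulation with at most $|\Gamma|^2a+2|\Gamma|$ arcs.

Solutions with different labels lift to internally disjoint paths, so they are adjacent. If $|X_E|\ge2$, Lemma 2.1 shows that at least two labels occur in $X_E$. Hence any two efficient solutions are adjacent or have a common efficient neighbor. □

### 2.2 Flat cubes

**Definition 2.2** *A $k$-cube of $P$ is a face of the form $W=x^0+\sum_{i=1}^k[0,1]\delta_i$, where the $\delta_i$ are nonzero vectors with disjoint supports. It is flat in a formulation $(Q,\pi)$ of $X$ if $\pi$ is injective on $Q\cap\pi^{-1}(W)$.*

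On the vertices of a flat cube, $Q$-adjacency is the ordinary adjacency of the cube.

**Lemma 2.2** *If $(Q,\pi)$ has a flat $8r$-cube, then there is a matrix $C\in\mathbb Z^{2\times\nu}$ for which $\mathcal G(Q,C)$ has at least $2^r$ components.*

Proof: We take eight of the thirteen columns of an example of Gorski et al. (2011, Proposition 3.9 of the preprint) and verify the smaller instance directly. Any subset of the following items may be chosen. Weight is minimized and profit is maximized.

| item | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| weight | 126 | 121 | 120 | 103 | 100 | 97 | 17 | 13 |
| profit | 100 | 94 | 90 | 74 | 73 | 68 | 23 | 7 |

The set $S=\{2,4,5,6,8\}$ has value $(434,316)$. Consider any set with weight at most 434 and profit at least 316. It contains at least four of the items $1,\dots,6$, since otherwise its profit is at most 314. It then contains at most one of the items $1,2,3$, since otherwise its weight is at least 438. So it contains $4,5,6$ and exactly one of $1,2,3$. Its items other than $4,5,6$ have weight at most 134 and profit at least 101, which leaves only $\{2,8\}$. Thus $S$ is efficient.

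All neighbors of $S$ are dominated:

| item flipped | value | dominated by | value |
|---|---|---|---|
| 1 | (560, 416) | {2,3,4,5,6,7} | (558, 422) |
| 2 | (313, 222) | {1,2,7,8} | (277, 224) |
| 3 | (554, 406) | {1,2,4,5,6} | (547, 409) |
| 4 | (331, 242) | {1,4,5} | (329, 247) |
| 5 | (334, 243) | {1,4,5} | (329, 247) |
| 6 | (337, 248) | {2,5,6,7} | (335, 258) |
| 7 | (451, 339) | {1,2,4,5} | (450, 341) |
| 8 | (421, 309) | {1,2,3,7,8} | (397, 314) |

The empty set is also efficient, so there are at least two components.

Let $C_1$ consist of the weights and the negated profits, and put
$$C_r=(C_1,\,10^3C_1,\,\dots,\,10^{3(r-1)}C_1).$$
Total weight and total profit are below $10^3$. Hence, if one vector dominates another under $C_r$, it also dominates it in the last group of eight coordinates in which their values differ. Conversely, a vector with a dominated group is dominated. The adjacency graph for $C_r$ on $\{0,1\}^{8r}$ is therefore the $r$-th Cartesian power of that for $C_1$, and it has at least $2^r$ components.

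Now let $W$ be the flat cube. The $\delta_i$ have entries $0,\pm1$ and disjoint supports, so some integral matrix $C'$ maps each $\delta_i$ to the $i$-th column of $C_r$. Let $c$ be an integral vector whose minimizers over $P$ form $W$. Obtain $C$ by adding a large multiple of $c^T$ to both rows of $C'$. Then every solution outside $W$ is worse in both objectives than every solution in $W$. On $W$ we have the instance $C_r$, up to an additive constant. □

### 2.3 Flat cubes in totally unimodular formulations

Let $X_0$ be a set of binary vectors and let $P_0=\operatorname{conv}X_0$. In this subsection we assume that $P$ has a face which, after a permutation of the coordinates, has the form
$$F=\{x^*\}\times P_0\times\dots\times P_0 \tag{1}$$
with $K$ factors $P_0$. We call these factors *blocks*.

Let $(R,\rho)$ be a TU formulation of a subset of $X$, with $R=\{y\in\mathbb R^d:By\le f\}$. Write $B_j$ for the $j$-th row of $B$, and $\delta$ for the linear part of $\rho$.

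**Lemma 2.3** *Let the columns of a $d\times q$ matrix $Z$ be a basis of the kernel of some set of rows of $B$. Then all nonzero $q\times q$ minors of $BZ$ have the same absolute value. In particular, if $[u,v]$ is an edge of $R$, then $B(v-u)$ has entries $0,\pm1$, and at least one entry is 1.*

Proof: Choose $d-q$ independent rows $B'$ with this kernel, and complete $Z$ to an invertible matrix $(Z',Z)$. Since $B'Z=0$, any $q$ rows $B''$ of $B$ satisfy
$$\det\begin{pmatrix}B'\\B''\end{pmatrix}\det(Z',Z)=\det(B'Z')\det(B''Z).$$
The first determinant is $0$ or $\pm1$, and $\det(B'Z')\ne0$. This proves the first claim.

For the second, take $Z=v-u$, which spans the kernel of the rows that are tight on the edge. This vector is nonzero with entries $0,\pm1$, and $B$ contains all unit rows and their negatives. □

Fix a vertex $u$ of $R$ with $\rho(u)\in F$. A vector $z$ is a *move in block $i$ at $u$* if $u+z$ is a vertex of $R$ and $\rho(u+z)$ arises from $\rho(u)$ by replacing its $i$-th block with an adjacent vertex of $P_0$. By (F), $[u,u+z]$ is then an edge of $R$. Put
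$$N(z)=\{j:B_jz=1\}.$$
By Lemma 2.3, this set is nonempty and $B_jz\le0$ for $j\notin N(z)$. If $z_1,\dots,z_k$ are moves in different blocks, then $\rho(u)+\sum_i[0,1]\delta(z_i)$ is a $k$-cube of $P$, because it is a product of edges and vertices of the blocks.

**Lemma 2.4** *Let $z_1,z_2,z_3$ be moves at $u$ in three different blocks. Then one of the sets $N(z_1),N(z_2),N(z_3)$ contains the intersection of the other two.*

Proof: Let $J$ be the set of rows that are tight at $u$, and let $J_0\subseteq J$ consist of those that vanish on all three moves. Let $G$ be the smallest face of $R$ containing $u$ and the three points $u+z_i$. Its cone of feasible directions at $u$ is
$$T=\{w: B_jw=0\ \text{for } j\in J_0,\quad B_jw\le0\ \text{for } j\in J\setminus J_0\}.$$
For $j\in J\setminus J_0$ we have
$$B_j(z_1+z_2+z_3)\le-1. \tag{2}$$
In particular, $T$ spans the kernel of the rows in $J_0$.

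We claim that $z_1,z_2,z_3$ generate $T$. Let $u+z$ be a neighbor of $u$ in $G$. By (F), $\rho$ maps $G$ into the 3-cube spanned by the three moves. Hence $\delta(z)=\sum_{i\in S}\delta(z_i)$ for some nonempty $S\subseteq\{1,2,3\}$. It suffices to show that $z=\sum_{i\in S}z_i$.

For $|S|=1$ this follows from the injectivity of $\rho$ on vertices. For $|S|\ge2$, put $w=z_1+z_2+z_3-z$. Lemma 2.3 gives $B_jz\ge-1$ for all $j$, so $w\in T$ by (2). Thus $u+\varepsilon w\in R$ for some $\varepsilon\in(0,1)$. There are two cases.

- If $|S|=3$, then $u+\varepsilon w$ is mapped to the vertex $\rho(u)$. By (F), $w=0$.
- If $S$ omits exactly one index $i$, then $u+\varepsilon w$ is mapped to $\rho(u)+\varepsilon\delta(z_i)$. This point lies on an edge of $P$ whose preimage in $R$ is $[u,u+z_i]$. Hence $w=z_i$.

This proves the claim.

The three moves are linearly independent, since their images under $\delta$ are. So the columns of $Z=(z_1,z_2,z_3)$ are a basis of the kernel of the rows in $J_0$, and $T$ is a simplicial cone. Each facet of $T$ is cut out by a row of $B$ that vanishes on two of the moves and equals $-1$ on the third. Thus $BZ$ contains the negative identity matrix. By Lemma 2.3, all its $3\times3$ minors are $0$ or $\pm1$.

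If the lemma were false, $BZ$ would contain three rows
$$\begin{pmatrix}-a&1&1\\1&-b&1\\1&1&-c\end{pmatrix},\qquad a,b,c\in\{0,1\}.$$
Their determinant is $2+a+b+c-abc\ge2$, a contradiction. □

For a family $\mathcal F$ of nonempty sets, let $\tau(\mathcal F)$ be the smallest size of a set that meets all its members. The next lemma is a colored relative of the packing-covering theorem of Ding, Seymour and Winkler (1994). Our hypothesis concerns only sets from different families, so we prove it directly.

**Lemma 2.5** *Let $k\ge1$, and consider at least $2^k-1$ finite families of nonempty finite sets, each with $\tau\ge2^{k-1}$. Suppose that among any three sets from three different families, one contains the intersection of the other two. Then there are $k$ pairwise disjoint sets from $k$ different families.*

Proof: We use induction on $k$. The case $k=1$ is clear, and so is the case in which sets from different families never meet. Otherwise, choose $A$ and $A'$ from different families such that $I=A\cap A'$ is nonempty and as small as possible. Fix $j\in I$.

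Let $A''$ belong to a third family and meet both $A$ and $A'$. By hypothesis, $A\cap A'\cap A''$ equals one of the three pairwise intersections. By minimality it has at least $|I|$ elements, so it equals $I$. Hence $j\in A''$.

Thus every member of a third family contains $j$, avoids $A$, or avoids $A'$. In each such family, the members avoiding $A$ or the members avoiding $A'$ form a subfamily with $\tau\ge2^{k-2}$. Otherwise the family would have $\tau\le1+2(2^{k-2}-1)<2^{k-1}$.

There are at least $2^k-3$ such families, so the same choice, say $A$, works for at least $2^{k-1}-1$ of them. Apply the induction hypothesis to these subfamilies and add $A$. □

**Theorem 2.2** *Let $k\ge2$ and $K=2^k-1$. Suppose that $P$ has a face of the form (1), and let $\alpha$ be the independence number of the graph of $P_0$. Let $(Q,\pi)$ be a formulation of $X$ with a TU cover of size $M$. If*
$$K\,M^{K-1}<|X_0|/\alpha, \tag{3}$$
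*then $(Q,\pi)$ has a flat $k$-cube.*

Proof: Let $(R_l,\psi_l)$, of sizes $m_l$, be the TU formulations in the cover. Put $\rho_l=\pi\circ\psi_l$. Then $(R_l,\rho_l)$ is a TU formulation of a subset of $X$, and these subsets cover $X$. Suppose that $(Q,\pi)$ has no flat $k$-cube.

For each vertex $x$ of $F$, choose an index $l$ and a vertex $u$ of $R_l=\{y:By\le f\}$ with $\rho_l(u)=x$. Let $\mathcal F_i$ be the family of the sets $N(z)$, where $z$ ranges over the moves in block $i$ at $u$.

Assume that $z_1,\dots,z_k$ are moves in different blocks whose sets $N(z_i)$ are pairwise disjoint. Then each row of $B$ is increased by at most one of these moves, and each single move is feasible. Hence $u+\sum_{i\in S}z_i$ lies in $R_l$ for every $S\subseteq\{1,\dots,k\}$. Being integral, it is a vertex of $R_l$.

The images of these $2^k$ points under $\psi_l$ are exactly the vertices of $Q$ above the cube $W=x+\sum_i[0,1]\delta(z_i)$. By (F),
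$$Q\cap\pi^{-1}(W)=\psi_l\Big(u+\sum_i[0,1]z_i\Big).$$
The map $\pi$ is injective on this set, since the $\delta(z_i)$ are independent. So $W$ is flat, contrary to our assumption.

Lemmas 2.4 and 2.5 now give a block $i$ with $\tau(\mathcal F_i)\le q:=2^{k-1}-1$. Choose rows $j_1,\dots,j_q$, with repetitions allowed, such that every member of $\mathcal F_i$ contains one of them. Assign to $x$ the color
$$(l,\ i,\ j_1,\dots,j_q,\ B_{j_1}u,\dots,B_{j_q}u).$$
If $R_l$ has $d$ variables, each row of $B$ takes at most $d+1\le m_l$ values on binary vectors. The number of colors is therefore at most
$$K\sum_l m_l^{2q}\le K M^{K-1}.$$

Let $x$ and $x'$ have the same color, with chosen vertices $u$ and $u'$, and suppose that they agree outside the block $i$ named in this color. If their $i$-th blocks were adjacent in $P_0$, then $u'-u$ would be a move in block $i$ at $u$. It would increase one of the $q$ recorded row values, which is impossible.

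Each color class thus has at most $\alpha|X_0|^{K-1}$ elements. Since $F$ has $|X_0|^K$ vertices, this contradicts (3). □

## 3 Results for specific multiple objective combinatorial optimization problems

All upper bounds in this section come from Theorem 2.1, so they include the bound of two on the diameter. Together, the propositions below prove Theorem 1.1.

### 3.1 Unconstrained binary and knapsack problems

**Proposition 3.1** *The set $\{0,1\}^n$ has $\sigma=\Theta(n)$. The set of binary vectors with $n$ entries and exactly $k$ ones has $\sigma=O(n^4)$. If $n$ items are partitioned into baskets and exactly one item is chosen from each basket, then $\sigma=O(n^3)$.*

Proof: For $\{0,1\}^n$, a chain of $n$ pairs of parallel arcs is a path formulation, and $\gamma(x)=\sum_ix_i \bmod 2$ is separating. Conversely, every formulation has at least $n$ variables, so $\sigma\ge 2n$.

In the other two cases, adjacent vertices differ by the exchange of one item for another. Hence $\gamma(x)=\sum_i i\,x_i \bmod n$ is separating; this is the labeling of Graham and Sloane (1980). For the cardinality constraint, the digraph whose nodes record how many of the first $i$ items have been chosen is a path formulation with $O(n^2)$ arcs. For the multiple choice problem, a chain with one bundle of parallel arcs per basket has $n$ arcs. Apply Theorem 2.1. □

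### 3.2 Shortest path problems

Let $X$ be the set of $s$-$t$ paths in an acyclic digraph with $n$ nodes and $a$ arcs. The digraph is its own path formulation. Adjacent paths differ in two internally disjoint subpaths with common ends, so a labeling is separating if it distinguishes any two such subpaths.

**Proposition 3.2** *We have $\sigma=O(a^{2\lceil\log_2n\rceil+1})$. If the digraph is planar, then $\sigma=O(a^3)$.*

Proof: Number the nodes $0,\dots,n-1$ in topological order. As in Valiant (1977), let the *level* of an arc be the most significant binary position in which its ends differ. Take $\Gamma=\mathbb Z_a^{\lceil\log_2n\rceil}$, with one coordinate per level. Label the $i$-th arc by $i$ in the coordinate of its level and by zero elsewhere.

Let $\ell$ be the most significant position in which two nodes $v<v'$ differ. Every $v$-$v'$ path contains exactly one arc of level $\ell$. Two arc-disjoint $v$-$v'$ paths therefore have labels that differ in coordinate $\ell$, and Theorem 2.1 applies.

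In the planar case we use the nonzero circulations known from planar reachability (see Tewari and Vinodchandran, 2012). Choose integer arc labels whose signed counterclockwise sum around every bounded face is 1. They can be fixed one at a time along a spanning tree of the dual graph, working from the leaves toward the outer face. The signed sum around a cycle is then, up to sign, the number of enclosed faces. This number lies between 1 and $a-1$, so the labels are separating modulo $a$. □

For the lower bound, let $D_h$ consist of a source, $2^h-1$ layers of $w=2^h$ nodes each, and a sink. Include all arcs from the source to the first layer, from each layer to the next, and from the last layer to the sink. The halving argument below is in the spirit of Grigni and Sipser (1995).

**Lemma 3.1** *An independent set in the graph of the path polytope of $D_h$ contains at most a fraction $2^{-h(h-1)/2}$ of all source-sink paths.*

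Proof: Paths correspond to words over $\{1,\dots,w\}$. Two words are adjacent if the positions in which they differ form a nonempty interval. Keep $w$ fixed, and let $\beta_i$ be the largest density of an independent set of words of length $2^i-1$. Then $\beta_0=1$.

Let $S$ be a nonempty independent set of words of length $2^i-1$, and fix $x\in S$. Every word in $S$ agrees with $x$ in at least one position.

For each position $j$, there is an interval of $2^{i-1}-1$ positions that avoids $j$. If all letters outside this interval are fixed, the corresponding words of $S$ form an independent set on the interval. So the words of $S$ that agree with $x$ in position $j$ have density at most $\beta_{i-1}/w$.

Summing over $j$ gives $\beta_i\le2^i\beta_{i-1}/w$. Hence $\beta_h\le2^{h(h+1)/2-h^2}$. □

**Proposition 3.3** *For every $r\ge1$ there is a constant $c>0$ such that the following holds for all large $n$. Let $X$ be the set of paths from the first to the last node of the complete acyclic digraph on $n$ nodes. Every formulation of $X$ with a TU cover of size at most $n^{c\log n}$ has a biobjective instance with nonnegative costs whose adjacency graph has at least $2^r$ components.*

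Proof: Put $k=8r$ and $K=2^k-1$, and let $h$ be the largest integer with $K4^h\le n$. For fixed $r$ we have $h=\frac12\log_2n-O(1)$.

The series composition of $K$ copies of $D_h$ has $K(4^h-2^h+1)+1\le n$ nodes. It embeds in the complete acyclic digraph with its source first and its sink last. Setting all other arc variables to zero gives a face of the form (1), where $P_0$ is the path polytope of $D_h$.

By Lemma 3.1, $|X_0|/\alpha\ge2^{h(h-1)/2}$. So (3) holds for small $c$ and large $n$. Theorem 2.2 and Lemma 2.2 give the instance.

Finally, add a large multiple of $j-i$ to both costs of each arc $(i,j)$. This makes the costs nonnegative and changes the values of all paths by the same vector. □

### 3.3 Linear assignment problems

Let $X$ be the set of $n\times n$ permutation matrices. Two of them are adjacent in $P$ if and only if the corresponding matchings differ by a single cycle (Balinski and Russakoff, 1974). Kane, Lovett and Rao (2019, Theorems 1.2 and 1.8 of the arXiv version) proved the following.

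**(K1)** If $n$ is a power of two, the edges of $K_{n,n}$ can be labeled by elements of $\mathbb Z_2^{3n}$ so that every simple cycle has a nonzero sum.

**(K2)** Every independent set in the graph of $P$ has at most $n!/2^{(n-4)/2}$ elements.

**Proposition 3.4** *The assignment problem has $\sigma=O(n2^{13n})$. For every $r\ge1$ there is a constant $c>0$ such that the following holds for all large $n$. Every formulation with a TU cover of size at most $2^{cn}$ has a biobjective instance with nonnegative costs whose adjacency graph has at least $2^r$ components.*

Proof: Assign the rows in order, and record the set of columns used so far. This is a path formulation with $n2^{n-1}$ arcs (see Fiorini and Pashkovich, 2015). Apply (K1) to the smallest power of two that is at least $n$, and restrict the labels to $K_{n,n}$. This gives a separating labeling with $|\Gamma|\le2^{6n}$, and Theorem 2.1 gives the upper bound.

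For the lower bound, put $k=8r$, $K=2^k-1$ and $n_0=\lfloor n/K\rfloor$. Consider the block diagonal matrices in $P$ with $K$ blocks of order $n_0$, followed by an identity block. They form a face of the form (1), where $P_0$ is the assignment polytope of order $n_0$.

By (K2), $|X_0|/\alpha\ge2^{(n_0-4)/2}$. So (3) holds for small $c$ and large $n$, and Theorem 2.2 and Lemma 2.2 apply. Adding a constant to all costs makes them nonnegative without changing the efficient set. □

## 4 Conclusion and open research directions

Within totally unimodular models, the cost of connectedness separates problems whose standard formulations all fail in the same way. It is polynomial for the knapsack problems considered here, quasi-polynomial for acyclic shortest paths, and exponential for assignments. The results are structural. Neighborhoods in the connecting formulations can be exponentially large, so they do not by themselves yield a fast algorithm for the efficient set.

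Three questions remain.

- Our lower bounds concern TU formulations and TU covers. We do not know whether they hold for the number of inequalities of an arbitrary formulation. Such an extension would have to cover formulations with a complete graph, and little is known about the facet numbers of such polytopes (Maksimenko, 2018).
- The spanning tree problem is not settled. Numbering the edges gives a separating labeling with polynomially many values, so Theorem 2.2 yields no superpolynomial bound. Theorem 2.1, on the other hand, needs a small path formulation.
- The bounds in Theorem 1.1(b) and (c) match only up to constant factors in the exponent, and we have not optimized these factors.
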